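# A Short Proof of Quantum Boosting with Domain-Partitioning Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A boosting algorithm builds an accurate classifier from a learner that barely beats a coin toss. Bera, Bhatia, Chani and Chatterjee introduced QRealBoost for quantum weak learners whose hypotheses partition the domain. Their main result is that such a learner, with bias $\gamma$, sample complexity $Q$ and VC-dimension $d$, can be boosted adaptively with $\tilde O(\sqrt d\,Q/\gamma^9)$ queries, and that $\ln M/(2\gamma^2)$ rounds give zero error on $M$ training samples.

We give a short proof of these guarantees. We keep the RealBoost rule with Laplace correction, but obtain the partition weights by measuring examples and counting. One application of Bessel's inequality accounts for all estimation error, and amplitude amplification is the only quantum subroutine. The query bound improves to $\tilde O(\sqrt d\,(Q/\gamma^5+1/\gamma^9))$. The same argument also covers weights obtained by amplitude estimation.

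## 1 Introduction

Quantum learning theory asks which learning tasks become cheaper when data can be processed in superposition. **Boosting** is a natural candidate. It calls a weak learner repeatedly, each time moving weight towards the training samples that have been handled badly, and returns a vote of the resulting hypotheses. A standard classical booster updates all $M$ weights in every round. A quantum booster can reduce the dependence on $M$ to $\sqrt M$, but it must then work with estimates, and the task is to show that it still converges.

### 1.1 Related Work

AdaBoost is due to Freund and Schapire [10]. Schapire and Singer [17] extended it to hypotheses that split the domain into blocks, each with its own real-valued prediction. We call this extension RealBoost. Arunachalam and Maity [2] gave a quantum AdaBoost. Izdebski and de Wolf [13] gave a simpler and faster quantum SmoothBoost, and Abbas, Chen, Nguyen and de Wolf [1] improved it using lazy approximate Bregman projections. The last two algorithms have a better dependence on $\gamma$ than ours, but they take binary hypotheses and need $\gamma$ in their update rules.

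| Algorithm | Query complexity | Remarks | Uses quantum estimation |
|---|---|---|---|
| QAdaBoost [2] | $\tilde O(\sqrt d\,Q^{1.5}/\gamma^{11})$ | adaptive, binary | yes |
| QSmoothBoost [13] | $\tilde O(\sqrt d/\gamma^5+Q/\gamma^4)$ | non-adaptive, binary | yes |
| QuantumBoost [1] | $\tilde O(Q/\gamma^4)$ | non-adaptive, binary | yes |
| QRealBoost [3] | $\tilde O(\sqrt d\,Q/\gamma^9)$ | adaptive, partitions | yes |
| Algorithm 1 | $\tilde O(\sqrt d\,(Q/\gamma^5+1/\gamma^9))$ | adaptive, partitions | no |

*Table 1: Quantum boosters, for constant target error and a constant number of blocks.*

The result we reprove is that of Bera, Bhatia, Chani and Chatterjee [3]. Their analysis follows the estimation error through the predictions, the normalizer, the total weight and the fidelity of the learner's input. Later papers treat agnostic quantum boosting [7] and classical boosting of noisy real-valued quantum classifiers [15]. We know of no other proof of the result of [3].

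### 1.2 Our work

Algorithm 1 is a simplified QRealBoost. Throughout, $A$ is a $\gamma$-weak quantum learner with sample complexity $Q$. Its hypotheses have at most $C$ blocks and come from a class of VC-dimension $d$. Section 2 gives the definitions and the cost model.

> **Algorithm 1.**
>
> **Input:** the learner $A$, samples $\{(x_i,y_i)\}_{i\in[M]}$ with $M\ge3$, a number of rounds $T$, and $\delta\in(0,1/4]$.
>
> **Initialize:** $N=\lceil 2CT^2/\delta\rceil$ and $F_0\equiv0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $w_t(x,y)=e^{-yF_{t-1}(x)}$, and let $D^t$ pick $x_i$ with probability proportional to $w_t(x_i,y_i)$. Prepare $Q+N$ copies of the quantum example $|D^t\rangle$.
> 2. Run $A$ on $Q$ copies to get a partition $h_t$.
> 3. Measure the other $N$ copies. For $j\in[C]$ and $b=\pm1$, let $K^{j,t}_b$ count the outcomes $(x,y)$ with $h_t(x)=j$ and $y=b$.
> 4. Store $\beta_{j,t}=\frac12\ln\dfrac{K^{j,t}_++1}{K^{j,t}_-+1}$ for $j\in[C]$. This defines $F_t(x)=F_{t-1}(x)+\beta_{h_t(x),t}$.
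>
> **Output:** $H=\operatorname{sign}(F_T)$.

**Theorem 1 (Complexity).** *Fix constants $\eta>0$ and $\delta\in(0,1/4]$. For suitable $M=\tilde O(d/\gamma^2)$ and $T=\tilde O(1/\gamma^2)$, Algorithm 1 is an $(\eta,4\delta)$-PAC learner. Its query complexity is*
$$\tilde O\!\left(\sqrt d\left(\frac{Q}{\gamma^5}+\frac{C}{\gamma^9}\right)\right),$$
*and its time complexity is at most $n^2$ times this bound. In particular, for constant $C$ it boosts $A$ to a strong learner with $\tilde O(\sqrt d\,Q/\gamma^9)$ queries and in time $\tilde O(n^2\sqrt d\,Q/\gamma^9)$.*

**Theorem 2 (Convergence).** *Suppose that either*

*(a) $T\ge\frac{\ln M}{2\gamma^2}$ and $A$ fails with probability at most $\delta/T$, or*

*(b) $T\ge\max\{\frac{\ln M}{\gamma^2},\,18\ln\frac1\delta\}$ and $A$ fails with probability at most $1/3$.*

*Then $H$ has zero training error with probability at least $1-3\delta$. For i.i.d. samples, with probability at least $1-4\delta$ it has both zero training error and generalization error $\tilde O(dT/M)$.*

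These are the guarantees of Theorems 1 and 2 of [3]. Case (a) is the setting of that paper, whose Section 3.2 takes the failure probability of $A$ to be $O(1/T)$. The algorithm is adaptive: a lower bound on $\gamma$ is needed only to choose $T$ and $M$.

We prove the guarantees for Algorithm 1, not for the pseudocode of [3] verbatim, whose printed analysis has gaps:

- Its update divides by an extra factor $\kappa\ge C$. With exact estimates the weights then sum to $1/\kappa$, contrary to its Claim 3.
- The training-error bound in its Appendix A.6 contains $C^Te^{-2\gamma^2T}$, which exceeds $1$ for $C\ge2$.
- Its Appendix A.7 prices each estimated probability as being of order $1/M$, which fails for blocks of small weight.

Appendix B shows that our proof also works if one keeps the amplitude-estimation step of QRealBoost.

### 1.3 Techniques

- **Exact examples.** We define $D^t$ from the predictions actually computed and prepare $|D^t\rangle$ exactly from unnormalized weights. No normalizer is estimated and no fidelity argument is needed. The method is Grover's [11] (see also [12]), with a threshold search in the spirit of [9]. Izdebski and de Wolf [13] brought it to boosting and remarked that it also applies to quantum AdaBoost.

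- **One inequality for all estimation error.** We show that $Z_t^2+4\gamma_t^2\le1+\chi_t$. Here $Z_t$ is the factor by which the exponential loss changes, $\gamma_t$ is the bias of $h_t$, and $\chi_t$ is the $\chi^2$-divergence of the true partition weights from the estimated ones. The case $\chi_t=0$ is the classical bound of [10, 17]. The general case, which we have not seen elsewhere, removes any need to compare the computed predictions with ideal ones.

- **Counting suffices.** Laplace-corrected counts have small expected $\chi^2$-divergence, even when some weights are tiny or zero. This fact is known [14], and we include its short proof. One use of Markov's inequality then covers all rounds. Estimating a booster's coefficients by sampling is familiar from boosting by filtering [5, 8].

## 2 Preliminaries

### 2.1 PAC Learning

Let $\mathcal X=\{0,1\}^n$, and let $c:\mathcal X\to\{\pm1\}$ be an unknown member of a concept class. The training set $S$ consists of $M$ pairs $(x_i,y_i)$ with $y_i=c(x_i)$. The **training error** of a classifier $H$ is the fraction of these pairs that it mislabels. When the $x_i$ are drawn i.i.d. from $D$, its **generalization error** is $\Pr_{x\sim D}[H(x)\ne c(x)]$.

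An $(\eta,\delta)$-PAC learner achieves generalization error at most $\eta$ with probability at least $1-\delta$, for every $c$ and $D$. A $(\frac13,\frac13)$-PAC learner is called **strong**. We set $\operatorname{sign}(0)=1$. The notation $\tilde O$ hides factors polylogarithmic in $d,Q,M,T,1/\gamma$ and $1/\delta$.

#### 2.1.1 Quantum PAC learning

The quantum example for a distribution $D$ is $|D\rangle=\sum_x\sqrt{D(x)}\,|x,c(x)\rangle$. We use the access and cost model of [3].

- A unitary $U_S$, available with its inverse, prepares the quantum example for a uniformly random training sample.
- Each hypothesis $h$ returned by $A$ comes with an oracle $O_h:|x,0\rangle\mapsto|x,h(x)\rangle$. Query complexity counts calls to these oracles and their inverses.
- A *step* is a call to $U_S^{\pm1}$ or $O_h^{\pm1}$, a look-up of a stored number, an arithmetic operation, a controlled rotation, or a reflection about $|0\rangle$. A step takes time $\tilde O(n^2)$, and a run of $A$ takes time $O(n^2Q)$.

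As in [3], arithmetic and rotations are treated as exact. Appendix A.2 explains why finite precision suffices.

### 2.2 Boosting with Domain-Partitioning Hypotheses

Let $\mathcal H$ be a class of maps $h:\mathcal X\to[C]$, where $C$ is the largest number of nonempty blocks $h^{-1}(j)$ of any member. Giving each block a real prediction and taking signs produces a classifier $\sigma\circ h$ with $\sigma:[C]\to\{\pm1\}$. The VC-dimension $d$ of $\mathcal H$ means that of the class of all these classifiers. One point from each block of a partition forms a shattered set, so $C\le d$.

The **bias** of $h$ under $D$ is the advantage of its best labelling over random guessing:
$$\gamma(h,D)=\tfrac12\max_\sigma\ \mathbb E_{x\sim D}\big[c(x)\,\sigma(h(x))\big]\in[0,\tfrac12].$$
The learner $A$ is **$\gamma$-weak** if, for every $c$ and $D$, it turns $|D\rangle^{\otimes Q}$ into some $h\in\mathcal H$ with $\gamma(h,D)\ge\gamma$, except with failure probability at most $1/3$. It need not supply the labelling. If a run returns nothing, we substitute a fixed member of $\mathcal H$.

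## 3 Quantum algorithm for boosting

### 3.1 Explanation of Algorithm 1

We follow one round. All claims are proved in Appendix A.

#### 3.1.1 Preparing the examples

**Claim 3.** *Line 1 can be implemented in $\tilde O(\sqrt M\,(Q+N)\,T)$ steps so that, except with probability $\delta/T$, its output is exactly $|D^t\rangle^{\otimes(Q+N)}$.*

Let the *ideal run* be the one in which line 1 never fails. By Claim 3, the real and ideal runs can be coupled to agree except with probability $\delta$.

#### 3.1.2 Obtaining a partition

Once $A$ has returned $h_t$, put
$$\gamma_t=\gamma(h_t,D^t),\qquad W^{j,t}_b=\Pr_{x\sim D^t}[h_t(x)=j,\ c(x)=b].$$
The $2C$ numbers $W^{j,t}_b$ form a probability distribution, and
$$2\gamma_t=\max_\sigma\sum_{j,b}b\,\sigma(j)\,W^{j,t}_b.\tag{1}$$

#### 3.1.3 Obtaining the confidence-rated predictions

Let $P^{j,t}_b$ be the probability distribution on pairs $(j,b)$ that is proportional to $K^{j,t}_b+1$. Thus $\beta_{j,t}=\frac12\ln(P^{j,t}_+/P^{j,t}_-)$. For the analysis only, define
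$$Z_t=\sum_{j,b}W^{j,t}_b\,e^{-b\beta_{j,t}},\qquad 
\chi_t=\sum_{j,b}\frac{(W^{j,t}_b-P^{j,t}_b)^2}{P^{j,t}_b}=\sum_{j,b}\frac{(W^{j,t}_b)^2}{P^{j,t}_b}-1 .$$

**Claim 4.** *Whatever the counts are, $Z_t^2+4\gamma_t^2\le1+\chi_t$.*

**Claim 5.** *In the ideal run, $\mathbb E[\chi_t]\le 2C/N$.*

### 3.2 Proof of correctness

By the definition of $D^t$, round $t$ multiplies the exponential loss $\sum_ie^{-y_iF_{t-1}(x_i)}$ by exactly $Z_t$. Each misclassified sample contributes at least $1$ to the final loss. Hence, as in [17],
$$\#\{i:H(x_i)\ne y_i\}\le\sum_{i=1}^Me^{-y_iF_T(x_i)}=M\prod_{t=1}^TZ_t.\tag{2}$$
With Claim 4, this gives a deterministic criterion in terms of the biases actually achieved.

**Claim 6.** *If $\sum_t\chi_t\le1/T$ and $\sum_t\gamma_t^2\ge\frac12\ln M$, then $H$ has zero training error.*

A standard counting argument gives generalization.

**Claim 7.** *Except with probability $\delta$ over an i.i.d. training set, every possible output of Algorithm 1 with zero training error has generalization error $\tilde O(dT/M)$.*

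*Proof of Theorem 2.* Consider the ideal run. The $\chi_t$ are nonnegative, and $\mathbb E\sum_t\chi_t\le2CT/N\le\delta/T$ by Claim 5. By Markov's inequality, the first condition of Claim 6 fails with probability at most $\delta$.

The second condition also fails with probability at most $\delta$. In case (a), a union bound gives $\gamma_t\ge\gamma$ in all $T$ rounds, except with probability $\delta$. In case (b), each round has $\gamma_t\ge\gamma$ with probability at least $2/3$, given the past. The number of such rounds therefore stochastically dominates $\mathrm{Bin}(T,2/3)$. By Hoeffding's inequality it is at least $T/2$, except with probability $e^{-T/18}\le\delta$. In both cases $\sum_t\gamma_t^2\ge\frac12\ln M$ follows.

Passing to the real run adds $\delta$ to the failure probability, and Claim 7 adds another $\delta$. ∎

### 3.3 Complexity Analysis

*Proof of Theorem 1.* Take the least $T$ allowed by Theorem 2(b), so that $T=O(\log M/\gamma^2)$. The generalization error is then $\tilde O(d/(\gamma^2M))$, which is at most $\eta$ for some $M=\tilde O(d/\gamma^2)$.

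Lines 3 and 4 take $O(N)$ steps per round. By Claim 3, the total number of steps, and hence of queries, is
$$\tilde O\big(\sqrt M\,T^2\,(Q+CT^2)\big)=\tilde O\!\left(\sqrt d\left(\frac Q{\gamma^5}+\frac C{\gamma^9}\right)\right).$$
Each step takes time $\tilde O(n^2)$, and the runs of $A$ add only $O(n^2QT)$. Taking $\eta=1/3$ and $\delta=1/12$ gives a strong learner. ∎

*Remark.* The exponent $9$ comes from insisting on the exact threshold $\ln M/(2\gamma^2)$. With $N=\lceil2CT/\delta\rceil$, Markov's inequality gives $\sum_t\chi_t\le1$ except with probability $\delta$. Claim 4 then gives $\prod_tZ_t^2\le\exp(1-4\sum_t\gamma_t^2)$. By (2), the training error vanishes once $\sum_t\gamma_t^2>\frac12\ln M+\frac14$. So $O(1/\gamma^2)$ extra rounds reduce the term $C/\gamma^9$ to $C/\gamma^7$.

## 4 Conclusions

RealBoost does not need each partition weight to small relative error. It needs only a small $\chi^2$-divergence on average over the rounds, and Laplace-corrected counts provide this. Together with exact example preparation, this yields the guarantees of QRealBoost. We leave open whether the RealBoost rule can match the $\gamma^{-4}$ dependence achieved in [1].

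## A Proofs

### A.1 Standard tools

**Theorem 8 (Amplitude amplification [6]).** *Let $U|0\rangle=\sqrt a\,|\psi\rangle|1\rangle+\sqrt{1-a}\,|\psi'\rangle|0\rangle$, and let $p,\zeta\in(0,1/2]$. There is a procedure that uses $O(p^{-1/2}\log(1/\zeta))$ reflections and calls to $U^{\pm1}$, and either returns exactly $|\psi\rangle$ or reports failure. It always reports failure if $a=0$, and does so with probability at most $\zeta$ if $a\ge p$.*

This is Theorem 3 of [6] with only the last qubit measured, cut off after $O(p^{-1/2})$ calls and repeated $O(\log(1/\zeta))$ times. The output is exact because the state stays in the span of $|\psi\rangle|1\rangle$ and $|\psi'\rangle|0\rangle$.

**Theorem 9 (VC bounds [16, 4]).** *(i) A class of VC-dimension $d$ labels any $m$ points in at most $(m+1)^d$ ways.*

*(ii) Suppose a class of classifiers on $\mathcal X$ labels any $2M$ points in at most $\Pi$ ways. The probability that some member is correct on $M$ i.i.d. samples, yet has generalization error above $\eta$, is at most $2\Pi\cdot2^{-\eta M/2}$.*

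### A.2 Proof of Claim 3 (exact examples)

Given $f:\mathcal X\times\{\pm1\}\to[0,1]$, let $U_f$ be the following circuit. Apply $U_S$, compute $f(x,y)$, rotate a fresh qubit to $\sqrt f\,|1\rangle+\sqrt{1-f}\,|0\rangle$, and uncompute $f$. The fresh qubit equals $1$ with probability
$$a_f=\frac1M\sum_if(x_i,y_i).$$
The accompanying state is the quantum example for the distribution that picks $x_i$ with probability proportional to $f(x_i,y_i)$. We apply Theorem 8 to $U_f$, with $p=1/(2M)$, for two kinds of $f$.

*Finding the scale.* Let $w^*=\max_iw_t(x_i,y_i)$. If $f$ is the indicator of $w_t>2^k$, then $a_f$ is either $0$ or at least $1/M$, so Theorem 8 decides whether $w^*>2^k$. Every stored prediction has absolute value at most $\frac12\ln(N+1)$, so $|\log_2w^*|\le T\log_2(N+1)$. Binary search therefore finds the integer $k$ with $2^{k-1}<w^*\le2^k$ in $O(\log(TN))$ tests.

*Preparing a copy.* Take $f=\min\{1,w_t/2^k\}$. On $S$ this is proportional to $w_t$, and $a_f\ge1/(2M)$. So Theorem 8 returns $|D^t\rangle$. Do this $Q+N$ times.

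There are $L=Q+N+O(\log(TN))$ invocations, and we run each with $\zeta=\delta/(TL)$. Each makes $\tilde O(\sqrt M)$ calls to $U_f^{\pm1}$. Each call takes $O(T)$ steps, since $w_t$ is computed from $h_1,\dots,h_{t-1}$ and the stored predictions. ∎

*Precision.* The number $w_t^2$ is a ratio of two integers with $O(T\log N)$ bits. Given the counts, fast multiplication computes it and compares it with $4^k$ exactly in $\tilde O(T)$ bit operations. If the whole algorithm uses $R$ rotations, implementing each to accuracy $\delta/R$ changes any probability by $O(\delta)$, at polylogarithmic overhead.

### A.3 Proof of Claim 4 (progress in one round)

Drop the index $t$ from $W$ and $P$, and let $\sigma$ attain the maximum in (1). Define three vectors in $\mathbb R^{2C}$ by
$$u_{j,b}=\sqrt{P^j_{-b}},\qquad v_{j,b}=b\,\sigma(j)\sqrt{P^j_b},\qquad z_{j,b}=\frac{W^j_b}{\sqrt{P^j_b}}.$$
Both $u$ and $v$ are unit vectors. They are orthogonal, because the terms $b=+1$ and $b=-1$ cancel for each $j$. Since $e^{-b\beta_{j,t}}=\sqrt{P^j_{-b}/P^j_b}$, we have
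$$\langle z,u\rangle=Z_t,\qquad\langle z,v\rangle=2\gamma_t,\qquad\|z\|^2=1+\chi_t.$$
The claim is Bessel's inequality $\langle z,u\rangle^2+\langle z,v\rangle^2\le\|z\|^2$. ∎

### A.4 Proof of Claim 5 (Laplace correction)

Condition on the earlier rounds and on $h_t$. The $N$ measured copies are independent of those given to $A$, so $K^{j,t}_b\sim\mathrm{Bin}(N,W^{j,t}_b)$. For any $q\in[0,1]$ and $K\sim\mathrm{Bin}(N,q)$,
$$\mathbb E\left[\frac q{K+1}\right]=\frac1{N+1}\sum_{k=0}^N\binom{N+1}{k+1}q^{k+1}(1-q)^{N-k}\le\frac1{N+1}.$$
Since $P^{j,t}_b=(K^{j,t}_b+1)/(N+2C)$, it follows that
$$\mathbb E[1+\chi_t]=(N+2C)\sum_{j,b}W^{j,t}_b\;\mathbb E\left[\frac{W^{j,t}_b}{K^{j,t}_b+1}\right]\le\frac{N+2C}{N+1}\le1+\frac{2C}N.\qquad∎$$

### A.5 Proof of Claim 6 (zero training error)

Put $s=(\ln M)/T$. Then $s\ge1/T$ because $M\ge3$, and $2s\le\frac4T\sum_t\gamma_t^2\le1$. Averaging Claim 4 over the rounds gives
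$$\frac1T\sum_tZ_t^2\le1-2s+\frac1{T^2}\le(1-s)^2.$$
By the AM–GM inequality, $\prod_tZ_t\le(1-s)^T<e^{-sT}=1/M$. By (2), the number of misclassified samples is less than $1$. ∎

### A.6 Proof of Claim 7 (generalization)

Fix $2M$ points. Each of the $\lceil\log_2C\rceil$ bits of the block index $h(x)$ is a classifier of the form $\sigma\circ h$. By Theorem 9(i), the members of $\mathcal H$ have at most $(2M+1)^{d\lceil\log_2C\rceil}$ restrictions to these points.

Consider the class of all classifiers $\operatorname{sign}(F_T)$ specified by $T$ members of $\mathcal H$ and $2CT$ counts in $\{0,\dots,N\}$. It contains every possible output and does not depend on $S$. It labels the $2M$ points in at most
$$\Pi=(2M+1)^{dT\lceil\log_2C\rceil}\,(N+1)^{2CT}$$
ways. Apply Theorem 9(ii) with $\eta=\frac2M\log_2(2\Pi/\delta)$. Since $C\le d$, this $\eta$ is $\tilde O(dT/M)$. ∎

## B Keeping amplitude estimation

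This appendix is not needed for Theorems 1 and 2. It shows that both remain true if line 3 obtains the partition weights by amplitude estimation, as QRealBoost does.

For $U$ as in Theorem 8, amplitude estimation [6, Theorem 12] uses $O(r)$ calls to $U^{\pm1}$ and returns $a$ to within $2\pi\sqrt a/r+\pi^2/r^2$, with probability at least $8/\pi^2$. Taking medians, we can estimate any $a\ge1/(2M)$ to relative error $\varepsilon$, with failure probability $\zeta$, in $O(\sqrt M\,\varepsilon^{-1}\log(1/\zeta))$ calls. Set $\varepsilon=1/(5T^2)$.

For each pair $(j,b)$, let
$$g(x,y)=w_t(x,y)\,\mathbb 1[h_t(x)=j,\ y=b],\qquad V^j_b=\sum_ig(x_i,y_i).$$
Thus $W^{j,t}_b$ is proportional to $V^j_b$. The test of Appendix A.2, applied to the indicator of $g>0$, decides whether $V^j_b=0$. If so, put $\tilde V^j_b=0$. Otherwise the binary search of Appendix A.2 finds the scale $2^k$ of $g$. Then $f=\min\{1,g/2^k\}$ has $a_f=V^j_b/(2^kM)\ge1/(2M)$, so we obtain an estimate $\tilde V^j_b$ of relative error $\varepsilon$.

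This takes $\tilde O(\sqrt M\,CT^3)$ steps per round, with total failure probability at most $\delta$ over all rounds. That is within the budget of Section 3.3.

Now put $K^{j,t}_b=\big\lfloor N\tilde V^j_b/\sum_{j',b'}\tilde V^{j'}_{b'}\big\rfloor$. These counts sum to at most $N$, and $K^{j,t}_b+1\ge NW^{j,t}_b\frac{1-\varepsilon}{1+\varepsilon}$. Hence
$$1+\chi_t\le\max_{j,b}\frac{W^{j,t}_b}{P^{j,t}_b}\le\Big(1+\frac{2C}N\Big)\frac{1+\varepsilon}{1-\varepsilon}\le\Big(1+\frac1{4T^2}\Big)\Big(1+\frac1{2T^2}\Big)\le1+\frac1{T^2}.$$
So the first condition of Claim 6 holds except with probability $\delta$. This replaces Claim 5 and Markov's inequality, and the rest of the proof is unchanged. ∎
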